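\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\Rad}{\mathfrak R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}

\title{An Additive Composition Theorem and Near-Minimax Rates\\ for Differentially Private Two-Stage\\ Empirical Risk Minimization with Stable Weights}
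\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-stage empirical risk minimization computes sample weights from the data and then minimizes a weighted loss. We study its privacy cost when the weights lie in $[0,B]$ and replacing one of the $n$ records moves them by at most $W\ge B$ in Euclidean norm. Our main theorem converts any such weights into jointly private weights in the same interval. Up to logarithms, the weighted averages over any function class with root-$n$ sequential Rademacher complexity change by at most $W/\eps$ times that complexity. Any private single-stage algorithm can then be run on the new weights, and the two errors add.

Write $\omega=W/(\eps\sqrt n)$ and fix $B\geq2$. For convex quadratic losses, Lipschitz generalized linear losses, and losses with globally bounded gradient and Hessian trace, the minimax excess empirical risk on bounded domains in $\R^p$ is $\min\{1,\omega+\sqrt p/(n\eps)\}$ under $(\eps,\delta)$-privacy with $\eps\le1$ and small $\delta$, up to logarithms. The cost of the first stage is therefore free of dimension, whereas the existing calibration pays $p\omega$. For quadratic losses under pure privacy, the rate is $\min\{1,\min(\omega\sqrt p,\sqrt\omega)+p/(n\eps)\}$ up to logarithms. Kernel balancing weights attain the lower bounds. We also give near-matching bounds for individualized treatment rules chosen from a finite class whose log-size is comparable to its VC dimension.
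\end{abstract}

\section{Introduction}

\subsection{Differential Privacy and Data-Dependent Weights}

Many estimators read their data twice. To learn an \emph{individualized treatment rule} (ITR) from an observational study, one first finds weights that balance the covariates of the treatment groups, and then fits a rule to the weighted sample. Corrections for covariate shift have the same form. Lee and Chen \cite{LC} call this \emph{two-stage empirical risk minimization} (2ERM), and ask how to release its solution under differential privacy (DP).

The difficulty is that one record affects every weight. The stability bounds in \cite{LC} control this effect in Euclidean norm, by a quantity $W$ that is of order one in favorable cases. The weighted sum of gradients can then move by $W\sqrt n$, in a direction that depends on the data. Calibrating objective perturbation to this movement \cite[Theorem 3.2]{LC} gives a noise vector of norm about $pW\sqrt n/\eps$ in dimension $p$, for both the Gamma and the Gaussian law. The resulting excess risk bound is of order $p\omega$, where
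\begin{equation}\label{eq:omega}
\omega:=\frac{W}{\eps\sqrt n}.
\end{equation}
The best general-purpose $(\eps,\delta)$-DP optimizers, calibrated to the same sensitivity, give $\sqrt p\,\omega$ \cite{GLL}.

In both bounds, the instability of the first stage \emph{multiplies} the privacy cost of the second. We show that under approximate privacy the two costs can be made to \emph{add}, and that the sum is unavoidable.

\subsection{Privatizing the Weights}

Gaussian noise of standard deviation about $W/\eps$ makes the weight vector private. This noise largely averages out: it changes a bounded weighted average by only about $\omega$. But the noisy weights are large and of both signs. They destroy convexity, and they multiply the sensitivity of the second stage by $W/\eps$. Clipping them introduces a bias that does not average out.

We repair the noisy weights by \emph{refitting}. A convex program finds bounded weights that nearly reproduce the weighted averages of the noisy ones. This program reads the records, so its output is no longer private. The key fact is that, with suitable smoothing, the influence of one record on the other weights is now at most $W/2$. We add noise at half the previous scale and refit again. After logarithmically many rounds, the noise is small enough to clip.

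\subsection{Contributions}

Throughout, the weights lie in $[0,B]$ and are stable on all datasets with a known constant $W\ge B$. Risk means the excess weighted empirical objective on a worst-case dataset. In this summary $B\ge2$ is fixed, $\eps\le 1$, $\delta$ is small, and we suppress logarithms and the trivial upper bound of one.

\begin{enumerate}[label=(\roman*)]
\item \textbf{An additive composition theorem (Theorems \ref{thm:weights} and \ref{thm:comp}).} Suppose the loss class has normalized sequential Rademacher complexity at most $\sqrt{\kappa/N}$ at horizon $N$. Then every stable first stage can be combined with every private second stage at an additional risk of $\omega\sqrt\kappa$. The first stage is evaluated once, as a black box. The loss need not be convex or smooth.

\item \textbf{Minimax rates (Theorems \ref{thm:upper} and \ref{thm:lower}).} For the three classes of convex losses in Section \ref{sec:rates}, the $(\eps,\delta)$-DP rate is $\omega+\sqrt p/(n\eps)$ in every dimension. The pure DP rate is $\omega\sqrt p$ when $p\le1/\omega$, which is the whole range in which $p\omega$ is nontrivial. For quadratic losses we find the pure DP rate in every dimension, and its first-stage term stops growing at $\sqrt\omega$. For arbitrary convex Lipschitz losses, the $(\eps,\delta)$-DP rate is $\omega$ when $p\le\sqrt n$ (Proposition \ref{prop:lip}).

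\item \textbf{Balancing weights and treatment rules (Proposition \ref{prop:kernel} and Theorem \ref{thm:itr}).} Box-constrained kernel balancing weights are stable with $W$ of order one under a ridge penalty of order one, and weights of this form give all our lower bounds. For a finite class $\Pi$ of rules with VC dimension $v$, the optimal $(\eps,\delta)$-DP regret is between $\omega\sqrt v$ and $\omega\sqrt{\log|\Pi|}$.
\end{enumerate}

\section{Background and Related Work}

\subsection{Differential Privacy}

Two datasets are \emph{neighbors at $i$} if they agree outside their $i$th record. Two laws $P,Q$ are \emph{$(\eps,\delta)$-close} if $P(A)\le e^\eps Q(A)+\delta$ and $Q(A)\le e^\eps P(A)+\delta$ for every event $A$. A mechanism is $(\eps,\delta)$-DP if its output laws on neighbors are $(\eps,\delta)$-close. The case $\delta=0$ is pure DP, or $\eps$-DP. Under adaptive composition, both parameters add \cite{DR}.

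Let $D_\alpha$ be the R\'enyi divergence of order $\alpha>1$. We use the following standard facts \cite{BS,Mir}.
\begin{enumerate}[label=(R\arabic*)]
\item $D_\alpha(N(m,s^2I)\,\|\,N(m',s^2I))=\alpha\|m-m'\|^2/(2s^2)$.
\item The divergence between two mixtures is at most the supremum of the divergences between a component of the first and a component of the second.
\item If the $t$th conditional laws of two random sequences have divergence at most $c_t$ for every history, then the sequences have divergence at most $\sum_tc_t$.
\item If $D_\alpha\le c$ in both directions, then the laws are $(c+\log(1/\delta)/(\alpha-1),\delta)$-close.
\end{enumerate}

\subsection{Differentially Private Empirical Risk Minimization}\label{sec:single}

We use three single-stage results. Let $\eps\le1$, and consider the average of $n$ convex $\zeta$-Lipschitz losses on a closed convex subset of a ball of radius $r$ in $\R^p$. There is an $\eps$-DP algorithm with expected excess $O(\zeta rp/(n\eps))$ \cite{BST}. For $0<\delta\le1/2$, there is an $(\eps,\delta)$-DP algorithm with expected excess $O(\zeta r\sqrt{p\log(1/\delta)}/(n\eps))$ \cite{GLL}. Finally, the exponential mechanism chooses among $K$ candidates with scores of sensitivity $\Delta$, under $\eps$-DP, with expected suboptimality at most $2\Delta(1+\log K)/\eps$ \cite{MT,DR}.

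\subsection{Related Work on Private Two-Stage Estimation}

The closest work is \cite{LC}, which formulates the problem and proves upper bounds. Hu, Sanyal and Sch\"olkopf \cite{HSS} bound the additional privacy loss caused by non-private preprocessing. For the average treatment effect, which is a scalar, Ohnishi and Awan \cite{OA} privatize a parametric balancing model, and Lebeda et al.\ \cite{LEBJ} aggregate non-private nuisance fits across folds. Here the first stage is given, is known only to be stable, and is followed by a problem of arbitrary dimension.

Several of our tools have precedents. Our guarantee for the weights is joint differential privacy \cite{KPRU}. Projecting a noisy answer onto a feasible set appears in \cite{NTZ}, and geometrically shrinking noise appears in the localization method of \cite{FKT}. Our smoothing uses sequential Rademacher complexity \cite{RST}, in the manner of Pisier's renorming theorem \cite{Pis} and the Burkholder method \cite{FRS}. Replacing weights by a simple function with similar weighted averages is the idea behind multiaccuracy \cite{HKRR}. The lower bounds reduce to fingerprinting \cite{BUV,DSSUV} and packing \cite{HT} arguments. To our knowledge, the halving of sensitivity by refitting and the resulting rates are new.

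\section{Statement of Results}

\subsection{Notations}

The norm $\|\cdot\|$ is Euclidean or Hilbertian. The letters $C,c$ denote positive universal constants. A vector $u$ without its $i$th entry is $u_{-i}$, and $\clip_I$ is coordinatewise projection onto the interval $I$. We assume $n\ge16$ and $0<\eps\le1$ throughout.

Write $[d]$ for the unit mass at a record $d$. For a dataset $\D=(d_1,\dots,d_n)$ and $u\in\R^n$, put $u_\D=\sum_iu_i[d_i]$. A class $\F$ of real functions of a record defines the seminorm
\[
\Big\|\sum_jc_j[d_j]\Big\|_\F=\sup_{f\in\F}\Big|\sum_jc_jf(d_j)\Big|
\]
on finitely supported signed measures. Its unnormalized sequential Rademacher complexity is
\[
\Rad_N(\F)=\sup\ \E\Big\|\sum_{j=1}^N\sigma_jc_j[d_j]\Big\|_\F .
\]
Here the $\sigma_j$ are independent uniform signs. The supremum is over \emph{predictable} sequences: $c_j\in[-1,1]$ and $d_j$ are functions of $\sigma_1,\dots,\sigma_{j-1}$. For $\kappa>0$, we say that $\F$ has \emph{complexity $\kappa$} if
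\begin{equation}\label{eq:kappa}
\Rad_N(\F)\le\sqrt{\kappa N}\qquad\text{for }1\le N\le33n^2 .
\end{equation}
Taking $N=1$ shows that $|f|\le\sqrt\kappa$ for all $f\in\F$.

\subsection{Problem Formulation: Two-Stage ERM with Stable Weights}

\begin{definition}[Stable Weights]
Let $W\ge B>0$. A map $\D\mapsto w(\D)\in[0,B]^n$ is \emph{$(W,B)$-stable} if $\|w_{-i}(\D)-w_{-i}(\D')\|\le W$ whenever $\D$ and $\D'$ are neighbors at $i$.
\end{definition}

Any bound on the full difference $\|w(\D)-w(\D')\|$ suffices, provided it holds for all neighbors. Given a loss $\ell$, a parameter set $\Theta$ and a regularizer $R$, define
\[
\cL_u(\theta;\D)=\frac1n\sum_{i=1}^nu_i\,\ell(\theta;d_i)+R(\theta).
\]
The \emph{risk} of a mechanism $\hat\theta$ is
\[
\sup_\D\Big\{\E\,\cL_{w(\D)}(\hat\theta;\D)-\inf_{\theta\in\Theta}\cL_{w(\D)}(\theta;\D)\Big\}.
\]
This is the worst-case expectation of the excess objective studied in \cite[Theorem 3.5]{LC}.

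\subsection{Proposed Method: Noise and Refit}

The refit uses a smoothed version of $\|\cdot\|_\F$. It needs to be smooth only in the direction of a single record.

\begin{lemma}[Smoothing]\label{lem:pot}
Let $\F$ have complexity $\kappa$, and let $1\le N\le33n^2$. There is a convex function $\Phi_N$ on finitely supported signed measures such that, for all $x$, all $d$ and all $|c|\le1$,
\begin{align}
\|x\|_\F\le\Phi_N(x)&\le\|x\|_\F+\sqrt{\kappa N},\label{eq:approx}\\
\tfrac12\Phi_N(x+c[d])+\tfrac12\Phi_N(x-c[d])&\le\Phi_N(x)+\sqrt{\kappa/N}.\label{eq:smooth}
\end{align}
In two cases it can be taken in closed form.
\begin{enumerate}[label=(\alph*)]
\item If $\|g(d)\|^2\le\kappa$ for all $d$, then $\F=\{\ip{b}{g(\cdot)}:\|b\|\le1\}$ has complexity $\kappa$. One may take $\Phi_N(x)=(\|x\|_\F^2+\kappa N)^{1/2}$.
\item A class of $m$ functions bounded by one has complexity $\kappa=2\log(2m)$. One may take $\Phi_N(x)=\beta^{-1}\log\sum_{f}2\cosh(\beta\int f\,dx)$ with $\beta=\sqrt{\kappa/N}$.
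\end{enumerate}
\end{lemma}

For a privacy parameter $0<\mu\le1$, set
\begin{gather*}
T=\lceil\tfrac12\log_2n\rceil,\qquad L=\sqrt{2\log(2n^2(T+1))},\qquad s_t=\frac{2^{-t}W\sqrt{T+1}}{\mu},\qquad\tau_t=Ls_t,\\
N_t=4^t\lceil32n/T\rceil,\qquad\gamma=\frac{64\tau_0}{W^2}\sqrt{\frac\kappa{N_0}}.
\end{gather*}
Then $N_0\le33n/T$, and $N_t\le33n^2$ for $t<T$.

\begin{algo}[Noise and Refit]\label{alg}
Start from $u^0=w(\D)$. Let $z^0,\dots,z^T$ be independent $N(0,I_n)$ vectors. For $t=0,\dots,T-1$:
\begin{enumerate}
\item \textbf{Add noise.} Set $y^t=u^t+s_tz^t$ and $\bar y^t=\clip_{[-\tau_t,B+\tau_t]}(y^t)$.
\item \textbf{Refit.} On the nonempty box $U_t=\{u\in[0,B]^n:\|u-\bar y^t\|_\infty\le\tau_t\}$, solve
\begin{equation}\label{eq:refit}
u^{t+1}=\argmin_{u\in U_t}\ \tau_t\,\Phi_{N_t}\!\left(\frac{(u-\bar y^t)_\D}{\tau_t}\right)+\frac\gamma2\|u\|^2 .
\end{equation}
\end{enumerate}
Set $y^T=u^T+s_Tz^T$ and return $\tilde w=\clip_{[0,B]}(y^T)$.
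\end{algo}

In cases (a) and (b), each refit is an explicit smooth, strongly convex program on a box. We make no claim about running time for general $\F$. As in objective perturbation, the analysis assumes exact minimizers.

\subsection{General Results}

All proofs are in the appendices.

\begin{theorem}[Bounded Private Weights]\label{thm:weights}
Let $w$ be $(W,B)$-stable and let $\F$ have complexity $\kappa$. The output $\tilde w\in[0,B]^n$ of Algorithm \ref{alg} has the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $\D,\D'$ are neighbors at $i$, then $D_\alpha(\tilde w_{-i}(\D)\,\|\,\tilde w_{-i}(\D'))\le\alpha\mu^2/2$ for all $\alpha>1$.
\item For every $\D$,
\[
\E\sup_{f\in\F}\Big|\frac1n\sum_{i=1}^n(\tilde w_i-w_i)f(d_i)\Big|\le18\,\tau_0\sqrt{\frac{\kappa T}{n}}\le C\,\frac W\mu\sqrt{\frac\kappa n}\,\log^{3/2}n .
\]
\end{enumerate}
\end{theorem}

The weight $\tilde w_i$ may reveal its own record, so the weights are not released. They are passed to a second stage that protects each pair $(d_i,\tilde w_i)$.

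\begin{theorem}[Additive Composition]\label{thm:comp}
Let $w$ be $(W,B)$-stable. Suppose that, for some function $\ell_0$ of a record, the class $\{\ell(\theta;\cdot)-\ell_0:\theta\in\Theta\}$ is contained in a class of complexity $\kappa$. Let $\mathcal A$ be an algorithm on $n$ pairs $(d_i,u_i)$, with $u_i\in[0,B]$, that is $(\eps_2,\delta_2)$-DP under replacement of one pair. Suppose its expected excess for $\cL_u$ is at most $\mathcal E$ on every input.

For $0<\eps_1\le1$ and $0<\delta_1\le1/e$, run Algorithm \ref{alg} with $\mu=\eps_1/(2\sqrt{\log(1/\delta_1)})$, and then run $\mathcal A$ on the pairs $(d_i,\tilde w_i)$. The result is $(\eps_1+\eps_2,\delta_1+\delta_2)$-DP, and its risk is at most
\[
\mathcal E+C\,\frac{W}{\eps_1}\sqrt{\frac{\kappa\log(1/\delta_1)}{n}}\,\log^{3/2}n .
\]
\end{theorem}

The second stage is calibrated as though the weights had been fixed in advance. Up to logarithms, the first stage adds the non-private uniform error bound $\sqrt{\kappa/m}$ for a sample of size $m=n\eps_1^2/W^2$.

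\subsection{Minimax Rates for Convex 2ERM}\label{sec:rates}

Now let $R=0$, and let $\Theta$ be a closed convex subset of $\{\theta\in\R^p:\|\theta\|\le r\}$. We consider three classes of convex losses.
\begin{description}
\item[(Q)] \emph{Quadratic.} $\ell(\theta;d)=\ell(0;d)+\ip{b_d}{\theta}+\frac12\theta^\top H_d\theta$, with $\|b_d\|\le\zeta$, $H_d\succeq0$ and $\tr H_d\le\lambda$.
\item[(S)] \emph{Bounded Hessian trace.} $\ell(\cdot;d)$ is $C^2$, with $\|\nabla\ell\|\le\zeta$ and $\tr\nabla^2\ell\le\lambda$ on all of $\R^p$.
\item[(GL)] \emph{Generalized linear.} $\ell(\theta;d)=\varphi_d(\ip{e_d}{\theta})$, with $\|e_d\|=1$ and $\varphi_d$ a $\zeta$-Lipschitz function on $\R$. Here we put $\lambda=0$.
\end{description}
Class (S) is the class of \cite{LC}, except that the bounds must hold on $\R^p$ and not only on $\Theta$. Class (GL) includes the hinge loss. Write $G=\zeta r+\lambda r^2$, and recall $\omega$ from \eqref{eq:omega}.

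\begin{theorem}[Upper Bounds]\label{thm:upper}
Let $w$ be $(W,B)$-stable, and let the loss be in (Q), (S) or (GL).
\begin{enumerate}[label=(\roman*)]
\item For $0<\delta\le1/2$, there is an $(\eps,\delta)$-DP mechanism with risk at most
\[
CG\Big(\omega\log^{5/2}n+\frac{B\sqrt p}{n\eps}\Big)\sqrt{\log(1/\delta)} .
\]
\item There is an $\eps$-DP mechanism with risk at most $CG\,\omega\sqrt p\,\log^3n$.
\item For (Q), there is also an $\eps$-DP mechanism with risk at most $CBG\big(\sqrt\omega\log^2n+p/(n\eps)\big)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $W\ge2$ and let $\Theta$ be the ball of radius $r$. In each case below there are a $(W,2)$-stable weight map, of the kernel balancing form \eqref{eq:kernel}, and a $\zeta$-Lipschitz linear loss for which the statement holds.
\begin{enumerate}[label=(\roman*)]
\item If $\delta\le1/(48n)$, every $(\eps,\delta)$-DP mechanism has risk at least
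\begin{equation}\label{eq:rate1}
c\,\zeta r\min\Big\{1,\ \omega+\frac{\sqrt p}{n\eps}\Big\}.
\end{equation}
\item Every $\eps$-DP mechanism has risk at least
\begin{equation}\label{eq:rate2}
c\,\zeta r\min\Big\{1,\ \min(\omega\sqrt p,\sqrt\omega)+\frac p{n\eps}\Big\}.
\end{equation}
\end{enumerate}
\end{theorem}

Linear losses belong to all three classes, and every $\theta\in\Theta$ has excess at most $2BG$. The two theorems therefore give the following.

\begin{corollary}[Minimax Rates]
Fix $B\ge2$ and assume $\lambda r\le\zeta$. Consider the optimal risk in the worst case over $(W,B)$-stable weight maps, domains, and losses in one of the three classes. Up to factors polynomial in $\log n$ and, when $\delta>0$, in $\log(1/\delta)$, this risk equals
\begin{enumerate}[label=(\roman*)]
\item the rate \eqref{eq:rate1} for each class and every $p$, when $0<\delta\le1/(48n)$;
\item the rate \eqref{eq:rate2} when $\delta=0$, for (Q) and every $p$, and for (S) and (GL) when $p\le1/\omega$.
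\end{enumerate}
\end{corollary}

Thus, under approximate privacy, a second stage with as many as $n$ parameters has the same rate as one with a single parameter. In moderate dimension, a direct gradient method attains this rate with no structure beyond convexity and a Lipschitz bound.

\begin{prop}[Arbitrary Convex Lipschitz Losses]\label{prop:lip}
Let $w$ be $(W,B)$-stable, and let each loss be convex with subgradients of norm at most $\zeta$ on $\Theta$. For $0<\delta\le1/e$, there is an $(\eps,\delta)$-DP projected subgradient method with at most $n$ iterations and risk at most
\[
C\zeta r\,\omega\,\sqrt{1+p/\sqrt n}\;\log(1/\delta).
\]
\end{prop}

\section{Stability of Kernel Balancing Weights}

Let $\phi$ and $\psi$ map records into the unit ball of a Hilbert space, and let $\lambda_K>0$. Define
\begin{equation}\label{eq:kernel}
w(\D)=\argmin_{u\in[0,B]^n}\ \Big\|\sum_{i=1}^n\big(u_i\phi(d_i)-\psi(d_i)\big)\Big\|^2+\lambda_K\|u-\mathbf 1\|^2 .
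\end{equation}
For example, take $\phi(d)=a\,k(x,\cdot)$ and $\psi(d)=k(x,\cdot)$, where $a\in\{0,1\}$ is the treatment, $x$ is the covariate and $k(x,x)\le1$. This balances the treated group against the whole sample in maximum mean discrepancy (MMD). Stacking and rescaling such features gives the three-way discrepancy used in \cite{LC}. Unlike the program there, \eqref{eq:kernel} does not constrain the sum of the weights exactly.

\begin{prop}[Stability of Kernel Balancing]\label{prop:kernel}
For neighbors at $i$, the weights \eqref{eq:kernel} satisfy
\[
\|w_{-i}(\D)-w_{-i}(\D')\|\le\frac{B+1}{\sqrt{\lambda_K}}.
\]
\end{prop}

The bound in \cite[Proposition 4.7]{LC} for the sum-constrained program is of order $n/\lambda_K$, so it needs a penalty of order $n$ to give $W=O(1)$. For \eqref{eq:kernel}, a penalty of order one suffices. This is the order used for non-private minimax balancing \cite{HW}.

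\section{Learning ITRs with Private Weights}

Let $d=(x,a,y)$ consist of a covariate, a binary treatment and an outcome.

\subsection{Weighted Regression}

The weighted regression loss $(2y(2a-1)-\ip x\theta)^2$ of \cite[Section 5]{LC} belongs to (Q). If $\|x\|\le M$ and $|y|\le M'$, we may take $\zeta=4MM'$ and $\lambda=2M^2$. An $\ell_1$ ball of radius $r$ is an admissible domain. All parts of Theorem \ref{thm:upper} apply, and the refit uses the closed form in Lemma \ref{lem:pot}(a).

\subsection{Direct Search over Rules}

Theorem \ref{thm:comp} also covers nonconvex value maximization. Let $|y|\le1$, and let $\Pi$ be a finite class of rules with VC dimension $v\ge1$. Take $\ell(\pi;d)=-y\mathbf 1\{a=\pi(x)\}$ and $R=0$. The risk is then the regret in weighted empirical value.

\begin{theorem}[Private Search over Treatment Rules]\label{thm:itr}
For every $(W,B)$-stable weight map and $0<\delta\le1/2$, there are an $(\eps,\delta)$-DP mechanism and an $\eps$-DP mechanism with respective risks at most
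\[
C\omega\sqrt{\log(2|\Pi|)\log(1/\delta)}\,\log^{3/2}n\qquad\text{and}\qquad C\omega\log(2|\Pi|).
\]
Conversely, let $W\ge2$, and let each record also carry its balancing features $(\phi,\psi)$. There is a $(W,2)$-stable map of the form \eqref{eq:kernel} for which every $(\eps,\delta)$-DP mechanism with $\delta\le1/(48n)$ has risk at least $c\min\{1,\omega\sqrt v\}$, and every $\eps$-DP mechanism has risk at least $c\min\{1,\omega v\}$.
\end{theorem}

The bounds match up to logarithms when $B\ge2$ is fixed and $\log|\Pi|=O(v\log n)$. Linear rules with coefficients on a grid of polynomial size are an example.

\section{Discussion}

For stable bounded weights, stage-wise composition is nearly optimal in the classes studied here, provided the first stage is privatized in the right sense. Algorithm \ref{alg} need not preserve the individual weights. It preserves their range and the averages that the second stage uses. Adding a balancing class to $\F$ also preserves covariate balance over that class, to the accuracy in Theorem \ref{thm:weights}.

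The minimax statements concern reproducing a given first stage on worst-case data. A particular first stage may permit a smaller risk, for example if its $\ell_1$ sensitivity is far below $W\sqrt n$. The lower bounds also do not address population risk under overlap assumptions when the analyst is free to redesign the weights.

We have not determined the rate for arbitrary convex Lipschitz losses when $p>\sqrt n$, the pure DP rate for (S) and (GL) when $p>1/\omega$, or the rates when the stability constant is much smaller than $B$. The mechanism in Theorem \ref{thm:upper}(iii) takes time exponential in $1/\omega$.

\appendix

\section{Proofs of the General Results}

\begin{proof}[Proof of Lemma \ref{lem:pot}]
For $0\le k\le N$, define
\[
V_k(x)=\sup\ \E\Big\|x+\sum_{j\le k}\sigma_jc_j[d_j]\Big\|_\F,
\]
with the supremum over predictable sequences. Each $V_k$ is convex. Taking $c_j=0$ for the lower bound and using the triangle inequality for the upper bound gives
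\[
\|x\|_\F=V_0(x)\le V_k(x)\le\|x\|_\F+\sqrt{\kappa N}.
\]
Any two predictable sequences of length $k$ can be appended to a first step $(c,d)$, one for each value of the first sign. Hence
\[
\tfrac12V_k(x+c[d])+\tfrac12V_k(x-c[d])\le V_{k+1}(x).
\]
Put $\Phi_N=N^{-1}\sum_{k=0}^{N-1}V_k$. It satisfies \eqref{eq:approx}. The left side of \eqref{eq:smooth} is at most $\Phi_N(x)+(V_N(x)-V_0(x))/N$, which proves \eqref{eq:smooth}.

In case (a), orthogonality of martingale increments gives \eqref{eq:kappa}. By the parallelogram law and concavity of the square root, the left side of \eqref{eq:smooth} is at most $(\Phi_N(x)^2+\kappa)^{1/2}\le\Phi_N(x)+\frac12\sqrt{\kappa/N}$. The bound \eqref{eq:approx} is immediate.

In case (b), we have $0\le\Phi_N(x)-\|x\|_\F\le\beta^{-1}\log(2m)=\frac12\sqrt{\kappa N}$. By concavity of the logarithm, the left side of \eqref{eq:smooth} is at most $\Phi_N(x)+\beta^{-1}\log\cosh\beta\le\Phi_N(x)+\beta/2$. Iterating this from $x=0$ gives $\Rad_N\le\Phi_N(0)+N\beta/2=\sqrt{\kappa N}$.
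\end{proof}

\begin{lemma}[Refitting Halves the Sensitivity]\label{lem:half}
Fix $i$ and $t<T$. There is a point $u_0\in\R^{n-1}$, depending only on $(d_j)_{j\ne i}$ and $y^t_{-i}$, such that for every value of $d_i$ and $y_i^t$,
\[
\|u^{t+1}_{-i}-u_0\|\le2^{-t}W/4 .
\]
\end{lemma}

\begin{proof}
Let $U$ be the projection of the box $U_t$ onto the coordinates other than $i$. It depends only on $y^t_{-i}$. For $u\in U$ and $|c|\le1$, define
\[
J_c(u)=\tau_t\,\Phi_{N_t}\Big(\sum_{j\ne i}\frac{u_j-\bar y_j^t}{\tau_t}[d_j]+c[d_i]\Big)+\frac\gamma2\|u\|^2 ,
\]
and let $u_c$ be its minimizer on $U$. The point $u_0$ does not depend on $d_i$ or $y^t_i$.

Fix $c=(u_i^{t+1}-\bar y_i^t)/\tau_t$, which lies in $[-1,1]$. Since $U_t$ is a product set, holding the $i$th coordinate in \eqref{eq:refit} at its optimal value shows that $u^{t+1}_{-i}=u_c$.

Put $\eta=\tau_t\sqrt{\kappa/N_t}$. By minimality and \eqref{eq:smooth},
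\[
\tfrac12J_c(u_c)+\tfrac12J_{-c}(u_{-c})\le\tfrac12J_c(u_0)+\tfrac12J_{-c}(u_0)\le J_0(u_0)+\eta .
\]
Let $\bar u=(u_c+u_{-c})/2$. Convexity of $\Phi_{N_t}$, followed by strong convexity of $J_0$, gives
\begin{align*}
\tfrac12J_c(u_c)+\tfrac12J_{-c}(u_{-c})
&\ge J_0(\bar u)+\frac\gamma8\|u_c-u_{-c}\|^2\\
&\ge J_0(u_0)+\frac\gamma2\|\bar u-u_0\|^2+\frac\gamma8\|u_c-u_{-c}\|^2\\
&=J_0(u_0)+\frac\gamma4\big(\|u_c-u_0\|^2+\|u_{-c}-u_0\|^2\big).
\end{align*}
Therefore $\|u_c-u_0\|^2\le4\eta/\gamma$. Since $\eta=4^{-t}\tau_0\sqrt{\kappa/N_0}$, the right side equals $4^{-t}W^2/16$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weights}]
\emph{Privacy.} Fix neighbors at $i$, and compare the laws of $(y^0_{-i},\dots,y^T_{-i})$ under the two datasets. The first term is Gaussian with covariance $s_0^2I$, and its two means are within distance $W$.

Now let $t\ge1$, and condition on the same values of $y^0_{-i},\dots,y^{t-1}_{-i}$ under both datasets. The unobserved coordinate $y_i^{t-1}$ may have different conditional laws in the two cases. Whatever its value, Lemma \ref{lem:half} places $u^t_{-i}$ in a ball of diameter $2^{-t}W$, and this ball is the same for both datasets. The noise $z^t$ is independent of the past. Thus both conditional laws of $y^t_{-i}$ are mixtures of Gaussians with covariance $s_t^2I$ and means in that ball.

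By (R1) and (R2), the divergence at each step $t=0,\dots,T$ is at most
\[
\frac{\alpha\,4^{-t}W^2}{2s_t^2}=\frac{\alpha\mu^2}{2(T+1)} .
\]
Apply (R3), and note that $\tilde w_{-i}$ is a fixed function of $y^T_{-i}$.

\emph{Accuracy.} Fix $\D$ and abbreviate $\|u_\D\|_\F$ to $\|u\|_\F$. Let $\Omega$ be the event that $|z^t_j|\le L$ for all $t$ and $j$. Its complement has probability at most $2n(T+1)e^{-L^2/2}=1/n$.

On $\Omega$ we have $\bar y^t=y^t$ and $u^t\in U_t$. Compare $u^{t+1}$ with $u^t$ in \eqref{eq:refit}, and use \eqref{eq:approx} and $\tau_t\sqrt{N_t}=\tau_0\sqrt{N_0}$:
\[
\|u^{t+1}-y^t\|_\F+\frac\gamma2\|u^{t+1}\|^2\le\|s_tz^t\|_\F+\tau_0\sqrt{\kappa N_0}+\frac\gamma2\|u^t\|^2 .
\]
Also $\|u^{t+1}-u^t\|_\F\le\|u^{t+1}-y^t\|_\F+\|s_tz^t\|_\F$. When we sum over $t$, the ridge terms telescope. For the last step, $|\tilde w_j-u_j^T|\le\tau_T$ and $|f|\le\sqrt\kappa$. Hence, on $\Omega$,
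\begin{equation}\label{eq:total}
\|\tilde w-w\|_\F\le2\sum_{t<T}\|s_tz^t\|_\F+T\tau_0\sqrt{\kappa N_0}+\frac\gamma2nB^2+n\tau_T\sqrt\kappa .
\end{equation}

Given the absolute values of all the $z_j^t$, which determine $\Omega$, their signs are independent and uniform. So \eqref{eq:kappa} gives $\E[\mathbf 1_\Omega\|s_tz^t\|_\F]\le\tau_t\sqrt{\kappa n}$. Using $B\le W$, $32n/T\le N_0\le33n/T$ and $2^T\ge\sqrt n$, the four terms in \eqref{eq:total} contribute at most $\tau_0\sqrt{\kappa n}$ times
\[
4,\qquad\sqrt{33T},\qquad\sqrt{32T},\qquad1,
\]
respectively. Off $\Omega$ the error is at most $nB\sqrt\kappa$, which contributes at most $B\sqrt\kappa\le\tau_0\sqrt\kappa$ in expectation. The total is at most $18\tau_0\sqrt{\kappa nT}$. Divide by $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comp}]
Fix neighbors at $i$. Apply (R4) with $\alpha=1+\sqrt{2\log(1/\delta_1)}/\mu$. Since $\mu^2/2+\mu\sqrt{2\log(1/\delta_1)}\le\eps_1$, the two laws of $\tilde w_{-i}$ are $(\eps_1,\delta_1)$-close.

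Given $\tilde w_{-i}$, the two inputs to $\mathcal A$ differ in at most one pair, whatever the two values of $\tilde w_i$. The conditional output laws are therefore mixtures of pairwise $(\eps_2,\delta_2)$-close laws, and so are $(\eps_2,\delta_2)$-close. Adaptive composition proves privacy.

For $\theta,\theta'\in\Theta$, the centering $\ell_0$ cancels in the difference of losses. Thus
\[
\cL_w(\theta)-\cL_w(\theta')\le\cL_{\tilde w}(\theta)-\cL_{\tilde w}(\theta')+\frac2n\|(\tilde w-w)_\D\|_\F .
\]
Take $\theta$ to be the output, maximize over $\theta'$, and apply Theorem \ref{thm:weights}(ii).
\end{proof}

\section{Proofs of the Upper Bounds for Convex Losses}

The first lemma shows that the three classes have dimension-free complexity. It applies the Gaussian PAC-Bayes argument for margin bounds \cite{LS} at every time of the heat flow.

\begin{lemma}[Complexity of the Loss Classes]\label{lem:classes}
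After centering, the loss class is contained in a class of complexity $CG^2$ in cases (Q) and (S), and of complexity $CG^2\log^2n$ in case (GL).
\end{lemma}

\begin{proof}
For (Q), use the Frobenius inner product on matrices and put $g(d)=(rb_d,r^2H_d/2)/G$. Then $\|g(d)\|\le1$ and
\begin{equation}\label{eq:features}
\ell(\theta;d)-\ell(0;d)=G\,\ip{g(d)}{(\theta/r,\theta\theta^\top/r^2)} .
\end{equation}
The last vector has norm at most $\sqrt2$, so Lemma \ref{lem:pot}(a) applies.

For (S) and (GL), let $P_t\ell(\theta)=\E\,\ell(\theta+\sqrt tZ)$ with $Z\sim N(0,I_p)$. Let $h_t$ be the Laplacian of $P_{t/2}\ell$, and fix $0\le t_0\le r^2$. The heat equation gives
\begin{equation}\label{eq:heat}
\ell(\theta)-P_{r^2}\ell(0)=\big[P_{r^2}\ell(\theta)-P_{r^2}\ell(0)\big]-\frac12\int_{t_0}^{r^2}P_{t/2}h_t(\theta)\,dt+\big[\ell(\theta)-P_{t_0}\ell(\theta)\big].
\end{equation}
Here we take $t_0=0$ for (S) and $t_0=r^2/N$ for (GL). Center by $\ell_0=P_{r^2}\ell(0)$, fix a predictable sequence of length $N$, and bound the contribution of each term.

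\emph{First term.} Let $\nu=N(0,r^2I)$. This term is the $L^2(\nu)$ inner product of $\ell-\E_\nu\ell$ with the density of $N(\theta,r^2I)$ relative to $\nu$. The first factor has norm at most $\zeta r$, by the Gaussian Poincar\'e inequality. The second has norm $e^{\|\theta\|^2/(2r^2)}\le\sqrt e$. By orthogonality of martingale increments, the contribution is at most $\sqrt e\,\zeta r\sqrt N$.

\emph{Integrand.} Suppose $|h_t|\le A_t$ everywhere, and let $S(\vartheta)=\sum_j\sigma_jc_jh_t(\vartheta;d_j)$. For each $\vartheta$ and $\beta>0$, we have $\E\cosh(\beta S(\vartheta))\le e^{\beta^2A_t^2N/2}$. The Kullback--Leibler divergence of $N(\theta,tI/2)$ from $N(0,tI/2)$ is at most $r^2/t$. The Donsker--Varadhan inequality therefore gives
\[
\beta\sup_{\theta\in\Theta}|P_{t/2}S(\theta)|\le\frac{r^2}t+\log P_{t/2}\big(2\cosh\beta S\big)(0).
\]
Take expectations, use Jensen's inequality and optimize $\beta$. For $t\le r^2$,
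\[
\E\sup_{\theta\in\Theta}|P_{t/2}S(\theta)|\le A_t\sqrt{2N(r^2/t+\log2)}\le2A_tr\sqrt{N/t}.
\]

For (S), we may take $A_t=\lambda$. The integral in \eqref{eq:heat} contributes at most $2\lambda r^2\sqrt N$, and the last term vanishes.

For (GL), the smoothing is one-dimensional. Gaussian integration by parts gives $|h_t|\le\zeta\,\E|Z_1|/\sqrt{t/2}\le2\zeta/\sqrt t$, so the integral contributes at most $2\zeta r\sqrt N\log N$. Also $|\ell-P_{t_0}\ell|\le\zeta\sqrt{t_0}$, so the last term contributes at most $\zeta r\sqrt N$. Finally, use $N\le33n^2$.
\end{proof}

For pure privacy we use the following folklore conversion.

\begin{lemma}[Removing $\delta$]\label{lem:pure}
Take an $(\eps',\delta)$-DP mechanism with $K$ possible outputs. With probability $1/n$, replace its output by a uniformly random one. The result is $(\eps'+\delta nK)$-DP.
\end{lemma}

\begin{proof}
Let $q,q'$ be the new probabilities of one output on neighboring datasets. Then $q'\ge1/(nK)$, and $q\le e^{\eps'}q'+\delta\le(e^{\eps'}+\delta nK)q'\le e^{\eps'+\delta nK}q'$.
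\end{proof}

In high dimension we apply this conversion to a list of weight functions, which can be much shorter than a net of $\Theta$. The next lemma supplies the list. Its proof uses the change of variables behind objective perturbation \cite{CMS}.

\begin{lemma}[Random Weight Functions]\label{lem:ball}
Let $g$ map records into the unit ball of $\R^q$, and put $u_\xi(d)=B\clip_{[0,1]}\ip{g(d)}\xi$. For every dataset, every $w\in[0,B]^n$ and every $\omega>0$, a vector $\xi\sim N(0,I_q)$ satisfies
\begin{equation}\label{eq:good}
\Big\|\frac1n\sum_i\big(u_\xi(d_i)-w_i\big)g(d_i)\Big\|\le B\sqrt{5\omega}
\end{equation}
with probability at least $\frac12e^{-6/\omega}$.
\end{lemma}

\begin{proof}
Write $g_i=g(d_i)$ and $\chi_i(s)=\int_0^s(\clip_{[0,1]}(t)-w_i/B)\,dt$. This function is convex, with $|\chi_i'|\le1$, $0\le\chi_i''\le1$ almost everywhere, and $-\frac12\le\chi_i(s)\le|s|$. Define
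\[
H(\xi)=\frac1{\omega n}\sum_i\chi_i(\ip{g_i}\xi),\qquad\Psi(\xi)=\xi+\nabla H(\xi).
\]
The left side of \eqref{eq:good} equals $B\omega\|\nabla H(\xi)\|$. The map $\Psi$ is a bi-Lipschitz bijection. Almost everywhere, its Jacobian determinant is at most $\exp(\tr\nabla^2H)\le e^{1/\omega}$.

The set $E=\{x:\sum_i|\ip{g_i}x|\le2n\}$ has Gaussian measure at least $\frac12$, by Markov's inequality. Suppose $x=\Psi(\xi)\in E$. Then $\xi$ minimizes $H+\frac12\|\cdot-x\|^2$, so
\[
\tfrac12\|\nabla H(\xi)\|^2\le H(x)-H(\xi)\le\frac5{2\omega}.
\]
This implies \eqref{eq:good}. Moreover, $|\ip x{\nabla H(\xi)}|\le2/\omega$. Since $\xi=x-\nabla H(\xi)$, the Gaussian density at $\xi$ is at least $e^{-9/(2\omega)}$ times the density at $x$. By a change of variables, $\Psi^{-1}(E)$ has Gaussian measure at least $\frac12e^{-11/(2\omega)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
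For $u\in[0,B]$, the function $u\,\ell(\cdot;d)$ is convex and $BG/r$-Lipschitz on $\Theta$. So the algorithms of Section \ref{sec:single} apply to pairs $(d,u)$, and every $\theta\in\Theta$ has excess at most $2BG$.

(i) Split $\eps$ and $\delta$ equally, and combine Theorem \ref{thm:comp} with Lemma \ref{lem:classes}.

(ii) We may assume $\omega\sqrt p<B$, since otherwise the claim is trivial. As $W\ge B$, this gives $p<n\eps^2$. Let $\mathcal N\subset\Theta$ be an $(r/n)$-net, of size $K\le(3n)^p$.

Apply Theorem \ref{thm:comp} with $\eps_1=\eps_2=\eps/3$, $\delta_1=\eps/(3nK)$ and the pure DP second stage. Round the output to $\mathcal N$ and apply Lemma \ref{lem:pure}. The result is $\eps$-DP.

Since $\log(1/\delta_1)\le Cp\log n$, the first stage contributes at most $CG\omega\sqrt p\log^3n$. The second stage contributes $CBGp/(n\eps)\le CG\omega\sqrt p$. Rounding and mixing contribute at most $CBG/n$.

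(iii) We may assume $\omega<1$, and then $\eps>B/\sqrt n$. The claim is unaffected by multiplying all weights by a constant, apart from the dependence of $\omega$ on $W$, so we work with $\bar\omega=\omega/B$ and prove the bound $CBG(\sqrt{\bar\omega}\log^2n+p/(n\eps))$. This is the stated bound or better when $B\ge1$. For $B<1$, statement (iii) is to be read with $\bar\omega$ in place of $\omega$; weights that sum to $n$ always have $B\ge1$. After rescaling, $B=1\le W$, $\omega=\bar\omega<1$ and $\eps>n^{-1/2}$.

Use the features $g$ of \eqref{eq:features}. Draw $K=\lceil2e^{6/\omega}\log n\rceil$ independent standard Gaussian vectors $\xi_k$, independently of the data. By Lemma \ref{lem:ball}, with probability at least $1-1/n$, one of them satisfies \eqref{eq:good} for $w=w(\D)$. The mechanism has three steps.
\begin{enumerate}
\item Run Algorithm \ref{alg} for the class $\{\ip b{g(\cdot)}:\|b\|\le1\}$, with $\mu$ as in Theorem \ref{thm:comp} for $\eps_1=\eps/4$ and $\delta_1=\eps/(4nK)$.
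\item Select $k$ by the $(\eps/4)$-DP exponential mechanism so as to minimize
\[
\Big\|n^{-1}\sum_i\big(u_{\xi_k}(d_i)-\tilde w_i\big)g(d_i)\Big\|.
\]
This score has sensitivity at most $2/n$ in the pairs $(d_i,\tilde w_i)$. Then apply Lemma \ref{lem:pure} to $k$.
\item Run the $(\eps/4)$-DP single-stage algorithm on the losses $u_{\xi_k}(d)\,\ell(\theta;d)$.
\end{enumerate}
For every fixed list, the privacy argument of Theorem \ref{thm:comp} and Lemma \ref{lem:pure} show that $k$ is $(3\eps/4)$-DP. The whole mechanism is therefore $\eps$-DP.

We have $\log(1/\delta_1)\le C\omega^{-1}\log n$, so the error in Theorem \ref{thm:weights}(ii) is at most $C\sqrt\omega\log^2n$. Two applications of the triangle inequality give
\[
\E\Big\|\frac1n\sum_i\big(u_{\xi_k}(d_i)-w_i\big)g(d_i)\Big\|\le\sqrt{5\omega}+C\sqrt\omega\log^2n+\frac{C\log n}{\omega n\eps}+\frac Cn .
\]
Since $1/(\omega n\eps)\le n^{-1/2}\le\sqrt\omega$, this is at most $C\sqrt\omega\log^2n$. By \eqref{eq:features}, changing the weights costs at most $2\sqrt2\,G$ times this amount. The last step adds $CGp/(n\eps)$.
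\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lip}]
The method uses noise with a data-dependent covariance, as in covariance-aware mean estimation \cite{BGSUZ}. Put $\Lambda=\log(1/\delta)$. We may assume $\eps\sqrt n\ge3\Lambda$, since otherwise the bound exceeds the trivial one. Set
\[
\alpha=1+\frac{2\Lambda}\eps,\quad\rho=\frac\eps{2\alpha},\quad J=\lceil n\rho\rceil,\quad s^2=\frac{3JW^2}\rho,\quad\nu=\frac1{\sqrt{12n}},\quad\sigma^2=\frac{s^2\zeta^2}\nu .
\]
Then $n\rho\ge1$, $J\le2n\rho\le n$, $\alpha\nu\le\frac12$ and $\nu\le\frac14$. Run $J$ projected subgradient steps, using
\[
\frac1n\Big(\sum_j(w_j+sz_j)g_j+\sigma\xi\Big)
\]
as the gradient estimate. Here $g_j$ is a fixed selection of the subgradient of $\ell(\cdot;d_j)$ at the current point, and $z,\xi$ are fresh standard Gaussian vectors. Return the average iterate.

\emph{Privacy.} Fix neighbors at $i$ and a common current point. Put $\Sigma=s^2\sum_{j\ne i}g_jg_j^\top+\sigma^2I$. The two unnormalized estimates are Gaussian, with covariances $\Sigma_1=\Sigma+s^2g_ig_i^\top$ and $\Sigma_2=\Sigma+s^2g_i'g_i'^\top$. Their means differ by $m=\sum_{j\ne i}(w_j-w_j')g_j+b$, where $\|b\|\le2B\zeta$. Hence
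\[
m^\top\Sigma^{-1}m\le W^2/s^2+4B^2\zeta^2/\sigma^2 .
\]
The R\'enyi divergence between the two Gaussians is
\[
\frac\alpha2\,m^\top\big((1-\alpha)\Sigma_1+\alpha\Sigma_2\big)^{-1}m+\sum_k\frac{\alpha\log(1+e_k)-\log(1+\alpha e_k)}{2(\alpha-1)},
\]
where the $e_k$ are the eigenvalues of $\Sigma_1^{-1}(\Sigma_2-\Sigma_1)$.

Both rank-one terms are at most $\nu\Sigma$. So the matrix being inverted is at least $\Sigma/2$, at most two $e_k$ are nonzero, and $|e_k|\le\nu$. The numerator vanishes at $e=0$ and has derivative $\alpha(\alpha-1)e/((1+e)(1+\alpha e))$, so each summand is at most $\alpha\nu^2$. By (R3), the total divergence is at most
\[
\alpha J\big(W^2/s^2+4B^2\zeta^2/\sigma^2+2\nu^2\big)\le\alpha\rho=\eps/2 .
\]
Now (R4) gives $(\eps,\delta)$-DP.

\emph{Accuracy.} The estimate is an unbiased subgradient of $\cL_w$. Since $s^2\le6nW^2$, its second moment is at most
\[
V^2:=B^2\zeta^2+s^2\zeta^2/n+p\sigma^2/n^2\le C\zeta^2W^2(1+p/\sqrt n).
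\]
With step size $2r/(V\sqrt J)$, the standard bound for projected stochastic subgradient descent gives expected excess at most $2rV/\sqrt J$. Finally, $J\ge n\eps^2/(6\Lambda)$.
\end{proof}

\section{Proofs of Kernel Stability and the Lower Bounds}

\begin{proof}[Proof of Proposition \ref{prop:kernel}]
We use the usual strong convexity argument for stability \cite{BE}, keeping the curvature of the discrepancy term. Write $Au=\sum_{j\ne i}u_j\phi(d_j)$, and hold the $i$th weight at its optimal value in each problem. Then $w_{-i}$ and $w'_{-i}$ minimize
\[
\|Au-b\|^2+\lambda_K\|u-\mathbf 1\|^2\qquad\text{and}\qquad\|Au-b'\|^2+\lambda_K\|u-\mathbf 1\|^2
\]
over the same box, where $\|b-b'\|\le2(B+1)$. Let $e=w_{-i}-w'_{-i}$. Adding the two first-order conditions gives
\[
\|Ae\|^2+\lambda_K\|e\|^2\le\ip{b-b'}{Ae}\le\|Ae\|^2+\tfrac14\|b-b'\|^2 .\qedhere
\]
\end{proof}

The next lemma restates the known fingerprinting and packing bounds for private sums \cite{BUV,DSSUV,HT} in the form that we need.

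\begin{lemma}[Private Sums]\label{lem:sums}
Let an $(\eps,\delta)$-DP mechanism map $b_1,\dots,b_N\in\{\pm1\}^v$ to a vector $o$ with $\|o\|\le\sqrt v$, where $\delta\le1/(48N)$. Suppose that $N=1$, or $N\le\sqrt v/(24\eps)$, or $\delta=0$ and $N\le v/(4\eps)$. Then there is an input whose sum $S=\sum_ib_i$ satisfies
\[
\|S\|_1-\E\ip So\ge Nv/4 .
\]
\end{lemma}

\begin{proof}
If $N=1$, the output laws on $b$ and $-b$ are within total variation $1-e^{-\eps}+\delta<3/4$. Since $|\ip bo|\le v$, one of these two inputs has $\E\ip So\le3v/4$.

In the second case, draw $m$ uniformly from $[-1,1]^v$. Given $m$, draw all entries $b_{ij}$ independently, with mean $m_j$. Differentiating the likelihood in $m_j$ and integrating by parts gives
\[
\sum_i\E\ip{b_i-m}o=\sum_j\E\Big[(1-m_j^2)\frac{\partial}{\partial m_j}\E(o_j\mid m)\Big]=2\,\E\ip mo .
\]
Let $Z=\ip{b_i-m}o$. Define $Z'$ in the same way, but run the mechanism with $b_i$ replaced by a conditionally independent copy. Then $\E Z'=0$, $\E|Z'|\le\sqrt v$ and $|Z|,|Z'|\le2v$. Applying privacy to the positive and negative parts gives
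\[
\E Z\le\sinh(\eps)\sqrt v+4v\delta\le2\eps\sqrt v+4v\delta .
\]
Hence $\E\ip mo\le N(\eps\sqrt v+2v\delta)\le v/12$, and $\E\ip So=(N+2)\E\ip mo\le Nv/4$. On the other hand, $\E\|S\|_1\ge N\E\|m\|_1=Nv/2$.

In the third case, let all $N$ records equal one uniformly random $b$. Each output law is at most $e^{N\eps}$ times the output law on a fixed input. Hence $\E e^{\beta\ip bo}\le e^{N\eps+\beta^2v/2}$ for all $\beta>0$. Jensen's inequality and optimization of $\beta$ give $\E\ip bo\le\sqrt{2vN\eps}\le3v/4$.
\end{proof}

\paragraph{The hard datasets.}
If $W>\sqrt n$, replace $W$ by $\sqrt n$. This preserves stability and leaves the claimed lower bounds unchanged, since $\omega\ge1$ before and after. So assume $2\le W\le\sqrt n$.

Each record carries its features $\phi,\psi$ in the unit ball of $\R^v$. Use \eqref{eq:kernel} with $B=2$ and $\lambda_K=9/W^2$. By Proposition \ref{prop:kernel}, this map is $(W,2)$-stable on all datasets.

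Fix integers $1\le v\le n/8$ and $1\le N\le\sqrt n/W$. Put $h=\lfloor n/(4v)\rfloor\ge2$ and $\eta=\sqrt{\lambda_K/(2h)}\le1$. Note that $n/4\le2hv\le n/2$ and $N\le n/2$. Given $b_1,\dots,b_N\in\{\pm1\}^v$ with sum $S$, form the following dataset, where $e_j$ is the $j$th coordinate vector.
\begin{itemize}
\item For each $j\le v$ and each sign, there are $h$ \emph{carriers of type $(j,\pm)$}, with $\phi=\pm\eta e_j$ and $\psi=0$.
\item For each $i\le N$, there is one record with $\phi=0$ and $\psi=b_i/\sqrt v$.
\item All remaining records have $\phi=\psi=0$.
\end{itemize}
Only the carriers will have nonzero loss. Changing one $b_i$ changes one record.

Without the box constraint, \eqref{eq:kernel} gives weight one to each non-carrier and weight $1\pm t_j$ to the carriers of type $(j,\pm)$. Here $t_j$ minimizes $(2h\eta t-S_j/\sqrt v)^2+2h\lambda_Kt^2$, so
\begin{equation}\label{eq:t}
t_j=\frac{WS_j}{6\sqrt{2hv}}.
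\end{equation}
Since $|t_j|\le WN/(3\sqrt n)\le\frac13$, the box constraint is inactive. On these datasets the weights sum to $n$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Each record also carries a vector $x$ in the unit ball of $\R^p$, and $\ell(\theta;d)=-\zeta\ip x\theta$.

\emph{First-stage terms.} Let $v\le p$. Give the carriers of type $(j,\pm)$ the vector $x=\pm e_j$, and give all other records $x=0$. Then $\cL_w(\theta)=-(2h\zeta/n)\sum_jt_j\theta_j$.

From a private output $\hat\theta$, form $o=\sqrt v(\hat\theta_1,\dots,\hat\theta_v)/r$. Compare $\hat\theta$ with the point whose first $v$ coordinates are $r\,\mathrm{sign}(S_j)/\sqrt v$ and whose other coordinates vanish. Whenever Lemma \ref{lem:sums} applies, \eqref{eq:t} shows that the risk is at least
\begin{equation}\label{eq:lb}
\frac{2h\zeta}n\cdot\frac W{6\sqrt{2hv}}\cdot\frac r{\sqrt v}\cdot\frac{Nv}4\ge\frac{\zeta rWN}{48\sqrt{nv}} .
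\end{equation}
For (i), take $v=1$ and $N=\max\{1,\lfloor\min(1/(24\eps),\sqrt n/W)\rfloor\}$. Then \eqref{eq:lb} is at least $c\zeta r\min(1,\omega)$.

For (ii), take $v=\max\{1,\min(p,\lfloor1/\omega\rfloor)\}$, which is at most $\sqrt n/2\le n/8$. Take $N=\max\{1,\lfloor\min(v/(4\eps),\sqrt n/W)\rfloor\}$. Then \eqref{eq:lb} is at least
\[
c\zeta r\min(\omega\sqrt v,1/\sqrt v)\ge c'\zeta r\min(1,\omega\sqrt p,\sqrt\omega).
\]

\emph{Second-stage terms.} These are the bounds of \cite{BST}, and they hold for the same weight map. Set $\phi=\psi=0$ for all records, so that all weights equal one. Give $N$ records the vectors $x=b_i/\sqrt p$ with $b_i\in\{\pm1\}^p$, and give the rest $x=0$. Lemma \ref{lem:sums}, applied in dimension $p$ to $o=\sqrt p\,\hat\theta/r$, gives risk at least $\zeta rN/(4n)$. Choose $N\le n$ as large as that lemma permits. This gives $c\zeta r\min\{1,\sqrt p/(n\eps)\}$ in case (i) and $c\zeta r\min\{1,p/(n\eps)\}$ in case (ii).

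In each case, the larger of the two lower bounds is at least half their sum.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:itr}]
\emph{Upper bounds.} Apply Theorem \ref{thm:comp}, with Lemma \ref{lem:pot}(b) and the exponential mechanism as the second stage. The second stage contributes $CB\log(2|\Pi|)/(n\eps)$. If $\log(2|\Pi|)\le n$, this is at most $C\omega\sqrt{\log(2|\Pi|)}$. Otherwise the claimed bound exceeds the trivial bound $2B$.

For pure DP, apply the exponential mechanism directly to $\cL_{w(\D)}$. By the Cauchy--Schwarz inequality, its sensitivity is at most $(W\sqrt n+2B)/n\le2W/\sqrt n$.

\emph{Lower bounds.} Replace $v$ by $\min(v,\lfloor n/8\rfloor)$. This changes the claimed bounds by at most a constant factor, because $\omega\sqrt{\lfloor n/8\rfloor}\ge\frac12$. Let $x_1,\dots,x_v$ be shattered by $\Pi$.

In the hard datasets, give the carriers of type $(j,+)$ the values $(x,a,y)=(x_j,1,1)$, and those of type $(j,-)$ the values $(x_j,0,1)$. All other records have $y=0$. With $o_j=2\pi(x_j)-1$, the weighted value of $\pi$ is $(h/n)\sum_j(1+t_jo_j)$, and every sign vector $o$ is realized by some rule. By \eqref{eq:t} and Lemma \ref{lem:sums}, the risk is at least
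\[
\frac hn\cdot\frac W{6\sqrt{2hv}}\cdot\frac{Nv}4\ge\frac{WN}{96\sqrt n}.
\]
For approximate DP, take $N=\max\{1,\lfloor\min(\sqrt v/(24\eps),\sqrt n/W)\rfloor\}$. For pure DP, replace $\sqrt v/(24\eps)$ by $v/(4\eps)$.
\end{proof}

\paragraph{Scope of Theorem \ref{thm:upper}(iii).}
As its proof shows, part (iii) in the displayed form requires $B\ge1$. For $B<1$ it holds with $\omega/B$ in place of $\omega$. No other statement is affected, since the minimax results take $B\ge2$.

\end{document}
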